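\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bS}{\mathbf{S}}

\title{A Note on the Characteristic Polynomial\\ of Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short and elementary proof of Friedman's theorem: for fixed $d\ge3$, all non-trivial eigenvalues of a uniformly random simple $d$-regular graph are, with probability tending to $1$, at most $2\sqrt{d-1}+o(1)$ in absolute value. This includes the bound $2\sqrt{d-1}+\frac{2}{\sqrt{d-1}}$ of Friedman and Puder. The proof bounds the second moment of the characteristic polynomial, and combines it with a count of short closed walks by means of Jensen's formula.
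\end{abstract}

\section{Introduction}

Let $\Gamma$ be a $d$-regular graph with $n$ vertices, and list the eigenvalues of its adjacency matrix $A$ as
\[
d=\lambda_1\ge\lambda_2\ge\ldots\ge\lambda_n\ge-d.
\]
The expansion of $\Gamma$ is governed by $\lambda(\Gamma)=\max_{j\ge2}|\lambda_j|$. For fixed $d$, this quantity is never smaller than $2\sqrt{d-1}-o(1)$, by the Alon--Boppana bound \cite{Alo86,Nil91}. Friedman \cite{Fri08}, settling a conjecture of Alon, showed that random $d$-regular graphs match this bound asymptotically almost surely (a.a.s.), that is, with probability $1-o(1)$ as $n\to\infty$.

Friedman's proof and the later one of Bordenave \cite{Bor20} develop the trace method of Broder and Shamir \cite{BS87}. They count long closed walks, after discarding graphs that contain small dense subgraphs, called tangles. Puder \cite{Pud15} obtained the bound $2\sqrt{d-1}+1$ from results on word measures in free groups, and Friedman and Puder \cite{FP23} improved this to $2\sqrt{d-1}+\frac{2}{\sqrt{d-1}}$. Much finer results come from Green's function methods \cite{HY24,HMY24}. The simplest previous proof of Friedman's theorem that we know is the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV24}.

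We work instead with the determinant $\det(I-zB)$, where $B$ is the non-backtracking matrix of $\Gamma$. The use of such determinants goes back to Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22}. They located the spectral radius of a matrix with i.i.d.~entries by combining a second moment bound on its characteristic polynomial with traces of small powers. Coste, Lambert and Zhu \cite{CLZ22} did the same for regular \emph{directed} graphs. The work closest to ours is that of Mohanty and Rajaraman \cite{MR25}, who applied Jensen's formula and a second moment bound to a non-backtracking determinant of an undirected random regular graph. They proved that $\lambda(\Gamma)\le C(\varepsilon)\sqrt{d-1}$ with probability $1-\varepsilon$. We show that this approach can reach the sharp constant, with a short proof.

\begin{thm}\label{thm:main}
For every fixed $d\ge3$ there is a constant $C$ such that a uniformly random simple $d$-regular graph $\Gamma$ on $n$ vertices, with $nd$ even, a.a.s.~satisfies
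\[
\lambda(\Gamma)\le2\sqrt{d-1}+C\left(\frac{\log\log n}{\log n}\right)^2 .
\]
In particular, a.a.s.~$\lambda(\Gamma)\le2\sqrt{d-1}+\frac{2}{\sqrt{d-1}}$.
\end{thm}

The statement is known, and the contribution of this note is the proof, which rests on two observations. First, in the configuration model, $\E|\det(I-zB)|^2$ is at most polynomial in $n$ on the critical circle $|z|=(d-1)^{-1/2}$. Second, a bound this crude is enough: integrating $\log|\det(I-zB)|$ against the non-negative weight $1+\cos k\theta$ reduces the theorem to the count of Broder and Shamir for walks of length $k\le\log_{d-1}n$. Apart from textbook linear algebra and analysis, the only fact we quote is that the configuration model is simple with probability bounded away from zero. Even and odd degrees are treated together.

Section \ref{sec:model} sets up the model and the matrix $B$. The second moment is bounded in Section \ref{sec:moment}, and Theorem \ref{thm:main} is deduced in Section \ref{sec:proof}. Section \ref{sec:compare} compares the argument with earlier ones.

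\section{The configuration model and the Ihara--Bass formula}\label{sec:model}

Throughout, $q=d-1$ and $N=nd$, and implied constants depend only on $d$. Let $H=[n]\times[d]$ be the set of \emph{half-edges}, ordered lexicographically. The half-edge $(v,j)$ lies at the vertex $v$. A uniformly random perfect matching of $H$ defines a $d$-regular multigraph $\Gamma$ on $[n]$. Conditioned on being simple, $\Gamma$ is uniform among simple $d$-regular graphs, and the probability that it is simple tends to $e^{-(d^2-1)/4}>0$ \cite{BC78,Bol80}. So it suffices to prove Theorem \ref{thm:main} for this multigraph.

Let $M$ be the $N\times N$ permutation matrix of the matching. Let $R$ be the $n\times N$ matrix with $R_{v,h}=1$ if $h$ lies at $v$, and $R_{v,h}=0$ otherwise. Then $RR^T=dI$, and the adjacency and non-backtracking matrices are
\[
A=RMR^T,\qquad B=M(R^TR-I).
\]
Thus $B_{g,h}=1$ exactly when $h$ is one of the $q$ other half-edges at the vertex of the partner of $g$. We have $\det(I+zM)=(1-z^2)^{N/2}$ and $(I+zM)^{-1}M=(M-zI)/(1-z^2)$. Applying the identity $\det(I-XY)=\det(I-YX)$ gives the classical Ihara--Bass formula \cite{Bas92}:
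\begin{align}
\det(I-zB)&=\det(I+zM)\det\bigl(I-zR(I+zM)^{-1}MR^T\bigr)\nonumber\\
&=(1-z^2)^{N/2-n}\det\bigl((1+qz^2)I-zA\bigr).\label{eq:IB}
\end{align}
So the eigenvalues of $B$ are the two roots of $\mu^2-\lambda_j\mu+q$ for each $j$, together with copies of $\pm1$. Define $\tau_j\ge0$ by
\[
\max\bigl(|\lambda_j|,2\sqrt q\bigr)=2\sqrt q\cosh\tau_j .
\]
In particular, $e^{\tau_1}=\sqrt q$. The eigenvalues of $B/\sqrt q$ outside the closed unit disc are real: there is one for each $j$ with $\tau_j>0$, and it equals $e^{\tau_j}$ or $-e^{\tau_j}$.

The function we study is
\[
F(\theta)=\det\bigl(I-q^{-1/2}e^{i\theta}B\bigr).
\]
For $z=q^{-1/2}e^{i\theta}$, put
\[
x=z^{-1}+qz=2\sqrt q\cos\theta,\qquad y=\frac xd,\qquad s=1-y^2 .
\]
As $2\sqrt q<d$, we have $0<s\le1$. Moreover, $|1-z^2|^2=(1+|z|^2)^2-(z+\bar z)^2=d^2s/q^2$. Hence \eqref{eq:IB} yields
\begin{equation}\label{eq:FA}
|F(\theta)|^2=\kappa^{-n}s^{N/2-n}\det(xI-A)^2,\qquad\text{where }\ \kappa=\frac{q^{d-1}}{d^{d-2}} .
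\end{equation}

\section{The second moment of the characteristic polynomial}\label{sec:moment}

We write $X\lesssim Y$ if $X\le n^CY$ for all $n\ge2$, with $C$ depending only on $d$.

\begin{thm}\label{thm:moment}
In the configuration model, $\E|F(\theta)|^2\lesssim1$ for every real $\theta$.
\end{thm}

Fix $\theta$ and let $W=yI-M$, so that $xI-A=RWR^T$. For $n$-element subsets $S,T$ of $H$, denote by $W_{S,T}$ the submatrix with rows $S$ and columns $T$. For a quadruple $\bS=(S_1,S_2,S_3,S_4)$ of $n$-element subsets, put
\[
w(\bS)=\E\bigl[\det W_{S_1,S_2}\,\det W_{S_3,S_4}\bigr].
\]
Call $S$ \emph{transversal} if it has exactly one half-edge at each vertex, and call $\bS$ transversal if all four of its sets are. The minor of $R$ on the columns $S$ is $1$ if $S$ is transversal and $0$ otherwise. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\E\det(xI-A)^2=\sum_{\bS\text{ transversal}}w(\bS).
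\end{equation}

The \emph{type} of $\bS$ records the sizes of the sixteen cells of its Venn diagram. It is the vector $m=(m_J)_{J\subseteq[4]}$, where $m_J$ counts the half-edges $h$ with $\{j:h\in S_j\}=J$. There are at most $(N+1)^{16}$ types, and the number of quadruples of type $m$ is
\[
Q_m=\frac{N!}{\prod_Jm_J!}.
\]
Let $T_m$ be the number of transversal ones. Call $m$ \emph{admissible} if $m_J\le1$ whenever $|J|$ is odd.

The first lemma below reduces \eqref{eq:CB} to a sum over admissible types. It uses a sign-reversing transposition, as in \cite[Lemma 4.3]{CLZ22}. The second bounds $w$, and the third bounds $T_m$.

\begin{lem}\label{lem:sym}
The number $|w(\bS)|$ depends only on the type $m$ of $\bS$. Denote it by $w_m$. Then $w_m=0$ unless $m$ is admissible.
\end{lem}

\begin{proof}
For a permutation $\sigma$ of $H$, the matrix $(W_{\sigma g,\sigma h})_{g,h}$ has the same law as $W$. Therefore
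\[
w(\bS)=\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,w(\sigma\bS),
\]
where $\epsilon_j$ is the sign of the permutation that sorts the list $(\sigma h)_{h\in S_j}$. Any two quadruples of the same type differ by some $\sigma$, which proves the first claim. If $m_J\ge2$, let $\sigma$ transpose two half-edges of the cell $J$. Then $\sigma\bS=\bS$, and $\epsilon_j=-1$ exactly when $j\in J$. So $w(\bS)=(-1)^{|J|}w(\bS)$, which forces $w(\bS)=0$ if $|J|$ is odd.
\end{proof}

\begin{lem}\label{lem:edges}
Summing over all quadruples, transversal or not,
\[
\sum_mQ_mw_m^2=\sum_{\bS}w(\bS)^2\lesssim s^{2n-N}.
\]
\end{lem}

\begin{proof}
Let $M'$ be an independent copy of $M$, and let $W'=yI-M'$. Then $\sum_{\bS}w(\bS)^2=\E\Delta^2$, where
\[
\Delta=\sum_{S,T}\det W_{S,T}\det W'_{S,T}=\sum_S\det(WW')_{S,S}.
\]
The last equality is Cauchy--Binet, as $W'$ is symmetric. So $\Delta$ is the coefficient of $t^n$ in $\det(I+tWW')$.

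The union of the two matchings consists of disjoint even cycles, say $c$ of them, where a common pair counts as a cycle of length two. Two-colouring these cycles, we may reorder $H$ so that
\[
M=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad M'=\begin{pmatrix}0&U\\U^{-1}&0\end{pmatrix},
\]
with $U$ a permutation matrix of size $N/2$ having $c$ cycles. Diagonalizing $U$ splits $WW'$ into blocks
\[
\begin{pmatrix}y&-1\\-1&y\end{pmatrix}\begin{pmatrix}y&-\omega\\-\bar\omega&y\end{pmatrix},
\]
one for each eigenvalue $\omega$ of $U$. Such a block has trace $2y^2+\omega+\bar\omega$ and determinant $s^2$.

Let $t=-e^{i\varphi}/s$ with $\varphi$ real. Since $s+y^2=1$, there is a real $\alpha$ with $\cos\alpha=s\cos\varphi-y^2$. The block contributes to $\det(I+tWW')$ the factor
\[
1+t(2y^2+\omega+\bar\omega)+t^2s^2=t(\omega+\bar\omega-2\cos\alpha)=t\bar\omega\,(e^{i\alpha}-\omega)(e^{-i\alpha}-\omega).
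\]
A cycle of $U$ of length $\ell$ contributes $\zeta^\ell-1$ to $\det(\zeta I-U)$. So on the circle $|t|=1/s$,
\[
|\det(I+tWW')|=s^{-N/2}\,\bigl|\det(e^{i\alpha}I-U)\bigr|^2\le s^{-N/2}4^c .
\]
Cauchy's estimate for the coefficient of $t^n$ now gives $|\Delta|\le s^{n-N/2}4^c$.

It remains to bound $\E[16^c]$. Given $M$, reveal $M'$ one pair at a time. When $2j$ half-edges are still unmatched by $M'$, they are the ends of $j$ alternating paths. Any one of them has $2j-1$ equally likely partners, exactly one of which closes a cycle. Hence
\[
\E[16^c]=\prod_{j=1}^{N/2}\Bigl(1+\frac{15}{2j-1}\Bigr)\le\prod_{j=1}^{N/2}\Bigl(1+\frac1j\Bigr)^{15}\le N^{15}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:vertices}
If $m$ is admissible, then $T_m\lesssim\kappa^n\sqrt{Q_m}$.
\end{lem}

\begin{proof}
Put $u_J=\sqrt{m_J/N}$, so that $\sum_Ju_J^2=1$. Give each half-edge in the cell $J$ of a quadruple the weight $u_J$, and give the quadruple the product of these weights. A transversal quadruple amounts to a choice, at each vertex $v$, of a map $f\colon[4]\to[d]$, where $(v,f(j))\in S_j$. The half-edge $(v,\ell)$ then lies in the cell $f^{-1}(\ell)$. So the total weight of the transversal quadruples, of all types, is $P^n$, where
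\[
P=\sum_{f\colon[4]\to[d]}\ \prod_{\ell=1}^du_{f^{-1}(\ell)} .
\]
Those of type $m$ each weigh $\prod_Ju_J^{m_J}$, with the convention $0^0=1$. Stirling's formula gives $\prod_Ju_J^{-2m_J}\lesssim Q_m$, and therefore
\[
T_m\le P^n\prod_Ju_J^{-m_J}\lesssim P^n\sqrt{Q_m}.
\]
It suffices to show that $P\le\kappa+d^4/N$, for then $P^n=O(\kappa^n)$.

A map $f$ with a fibre of odd size has at least two such fibres. As $m$ is admissible, it contributes at most $1/N$ to $P$, and there are at most $d^4$ such maps. Every other map is constant or has two fibres of size two. With $a=u_\emptyset$ and $b=u_{1234}$, these maps contribute
\begin{align*}
d\,a^{d-1}b+dq\,a^{d-2}(u_{12}u_{34}+u_{13}u_{24}+u_{14}u_{23})
&\le\frac{dq}2\,a^{d-2}\Bigl(\frac{a^2}{q^2}+b^2+\sum_{|J|=2}u_J^2\Bigr)\\
&\le\frac{dq}2\,a^{d-2}\Bigl(1-\frac{d(d-2)}{q^2}\,a^2\Bigr).
\end{align*}
Here we used $2XY\le X^2+Y^2$ four times, and then $\sum_Ju_J^2=1$ and $q^2-1=d(d-2)$. Over $a\ge0$, the last expression is largest at $a=q/d$, where it equals $q(q/d)^{d-2}=\kappa$.
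\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Lemma \ref{lem:edges} gives $\sqrt{Q_m}\,w_m\lesssim s^{n-N/2}$ for each of the polynomially many types $m$. By \eqref{eq:CB} and Lemmas \ref{lem:sym} and \ref{lem:vertices},
\[
\E\det(xI-A)^2\le\sum_{m\text{ admissible}}T_mw_m\lesssim\kappa^n\sum_m\sqrt{Q_m}\,w_m\lesssim\kappa^ns^{n-N/2}.
\]
Now apply \eqref{eq:FA}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We need two more facts. The first is deterministic. It is Jensen's formula for $F$, added to the corresponding formula for the $k$-th Fourier coefficient of $\log|F|$.

\begin{lem}\label{lem:jensen}
For even $k\ge2$, let $\rho$ be the probability measure $(1+\cos k\theta)\frac{d\theta}{2\pi}$ on $[0,2\pi]$. Then
\begin{equation}\label{eq:jensen}
\sum_{j=1}^n\bigl(2\sinh k\tau_j+2k\tau_j\bigr)=q^{-k/2}\,\tr(B^k)+k\int\log|F|^2\,d\rho .
\end{equation}
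\end{lem}

\begin{proof}
The right hand side is the sum, over the eigenvalues $\nu$ of $B/\sqrt q$, of
\[
\mathrm{Re}(\nu^k)+k\int\log|1-\nu e^{i\theta}|^2\,d\rho(\theta).
\]
If $|\nu|\le1$, then $\log|1-\nu e^{i\theta}|^2=-2\sum_{\ell\ge1}\mathrm{Re}(\nu^\ell e^{i\ell\theta})/\ell$, with convergence in $L^2$. The second term is then $-\mathrm{Re}(\nu^k)$, so $\nu$ contributes nothing. Otherwise $\nu=\pm e^{\tau_j}$, and
\[
\log|1-\nu e^{i\theta}|^2=2\tau_j+\log|1-\nu^{-1}e^{i\theta}|^2 .
\]
By the previous case applied to $\nu^{-1}$, the contribution of $\nu$ is $e^{k\tau_j}+2k\tau_j-e^{-k\tau_j}$.
\end{proof}

The second fact is the estimate of Broder and Shamir \cite{BS87}, in its non-backtracking form. We include the standard proof.

\begin{lem}\label{lem:BS}
If $k\ge1$ and $q^k\le n$, then $\E\,\tr(B^k)\le q^k+O(q^{k/2})$.
\end{lem}

\begin{proof}
The trace counts closed walks of length $k$ that are cyclically non-backtracking. The subgraph traversed by such a walk is connected and has all degrees at least $2$. So it is either a cycle (possibly a loop or a double edge) or has more edges than vertices.

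In the first case the length $\ell$ of the cycle divides $k$, and the walk is determined by the cycle and its first oriented edge. The expected number of $\ell$-cycles with a marked oriented edge is
\[
\prod_{j=0}^{\ell-1}\frac{(n-j)dq}{N-2j-1}\le\frac N{N-1}\,q^\ell ,
\]
since $jd\ge2j+1$ for $j\ge1$. The sum over $\ell\mid k$ is at most $\frac N{N-1}(q^k+2q^{k/2})=q^k+O(q^{k/2})$.

For the second case, specify a non-backtracking walk by its first half-edge and by a choice among $q$ continuations at each later step. There are $Nq^{k-1}$ specifications. Fix one, and reveal the matching only as the walk requires. Call a step a \emph{collision} if it uses a new edge and arrives at a vertex already visited. Given the past, a step is a collision with probability at most $kd/(N-2k)\le kd/n$. A walk that traverses more edges than vertices has at least two collisions. So the expected number of such walks is at most
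\[
Nq^{k-1}\cdot k^2(kd/n)^2=O(k^4)=O(q^{k/2}).\qedhere
\]
\end{proof}

We now combine these. Let $n$ be large, let $k$ be the largest even integer with $q^k\le n$, and let $\tau=\max_{j\ge2}\tau_j$. All terms on the left of \eqref{eq:jensen} are non-negative, and the term $j=1$ equals $q^{k/2}-q^{-k/2}+k\log q\ge q^{k/2}$. Hence
\[
2\sinh k\tau\le q^{-k/2}\bigl(\tr(B^k)-q^k\bigr)+k\int\log|F|^2\,d\rho .
\]
Take expectations. By Lemma \ref{lem:BS}, the concavity of the logarithm, and Theorem \ref{thm:moment},
\[
\E\bigl[2\sinh k\tau\bigr]\le O(1)+k\log\int\E|F|^2\,d\rho\le O(\log^2n).
\]
As $1\le e^{k\tau}\le1+2\sinh k\tau$, Markov's inequality shows that a.a.s.~$e^{k\tau}\le\log^3n$. Since $k\ge\log_qn-2$, this means that $\tau=O(\log\log n/\log n)$, and then
\[
\lambda(\Gamma)\le2\sqrt q\cosh\tau=2\sqrt{d-1}+O\Bigl(\Bigl(\frac{\log\log n}{\log n}\Bigr)^2\Bigr).
\]
Conditioning on $\Gamma$ being simple, as in Section \ref{sec:model}, we obtain Theorem \ref{thm:main}.\qed

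\section{Comparison with other proofs}\label{sec:compare}

In the trace method, the $n$ eigenvalues in the bulk contribute an error of order $nq^{k/2}$ to $\tr(B^k)$. To make the factor $n$ harmless one needs $k$ to be a large multiple of $\log n$, and walks of that length are affected by tangles. In \eqref{eq:jensen}, each bulk eigenvalue cancels exactly against its share of the integral. The factor $n$ is thereby replaced by $O(k\log n)$, and short walks suffice. This is why we need neither the removal of tangles in \cite{Fri08,Bor20} nor the theory of word measures behind \cite{Pud15,FP23}.

The polynomial method \cite{CGTV24} also avoids tangles. It writes expected traces as rational functions of $1/n$ with controlled degrees, and bounds their derivatives by the inequalities of A.~and V.~Markov, after interpolating from a discrete set. It then extends the first-order expansion to smooth test functions and locates the support of the resulting distribution. The argument of \cite{CGTV24} takes place in the permutation model, so reaching uniform simple graphs requires contiguity theorems, and odd degrees require a further step. None of these steps is needed here. Their place is taken by the Cauchy--Binet formula, a $2\times2$ determinant, the maximization of a function of one variable, and the Taylor series of the logarithm.

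In exchange, our proof gives less. The error term in Theorem \ref{thm:main} is of the same order as in \cite{Bor20}, whereas \cite{HY24,CGTV24,HMY24} achieve negative powers of $n$. The polynomial method also proves strong convergence of random permutation matrices, which we do not address.

\end{document}
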